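# A Tight Pass Bound for Deterministic Vertex Cover Approximation in Dynamic Multigraph Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic algorithms that read an $n$-vertex multigraph as a stream of at most $m$ edge insertions and deletions, where $m\ge n^{100}$. We prove that approximating the vertex cover number within a factor $\alpha$ requires either $\Omega(\log m/\log(\alpha\log m))$ passes or $\Omega(n^2/(\alpha^2\log^9 m))$ bits of memory. For fixed $\varepsilon>0$ and $2+\varepsilon\le\alpha\le n$, repeated degree counting attains the first bound, up to a constant factor, with $O(n\log m)$ bits. One pass attains the second, up to logarithmic factors. The lower bound uses parallel edges.

Keywords: vertex cover, approximation algorithm, list heuristic, dynamic graph stream

## 1 Introduction

A vertex cover of a graph $G$ is a set of vertices meeting every edge, and $\tau(G)$ denotes the least size of such a set. Avis and Imamura [1] studied *list heuristics*, which scan the vertices in a fixed order and take each one that still has an uncovered edge. They showed that sorting by degree gives ratio $\sqrt{\Delta}/2+3/2$, where $\Delta$ is the maximum degree, and that no ordering of the degree sequence does much better.

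Degrees are an attractive summary of a graph. They need one counter per vertex and no randomness, and they can be maintained while edges are inserted and deleted. It is natural to ask whether some other summary with these properties says more about vertex covers, especially if the input may be read several times.

In this paper we answer the question for dynamic multigraph streams [2, 3]. Suppose streams of length up to $m\ge n^{100}$ are allowed, and let $2+\varepsilon\le\alpha\le n$. There are two simple ways to obtain ratio $\alpha$. One stores a contracted copy of the graph, using one pass and $O((n/\alpha)^2\log m)$ bits. The other counts weighted degrees repeatedly, using $O(n\log m)$ bits and $O(\log m/\log(\alpha\log m))$ passes.

Our main result, Theorem 11, shows that deterministic algorithms have essentially no third option. With a small enough constant fraction of that many passes, even estimating $\tau$ takes $\Omega(n^2/(\alpha^2\log^9m))$ bits. The hard graphs are bipartite, so the bound also holds for the size of a maximum matching.

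For example, take $m=n^{100}$ and any memory bound between $n\log^2 n$ and $n^{1.99}$. Then every constant ratio above two takes $\Theta(\log n/\log\log n)$ deterministic passes. In contrast, random edge sampling gives ratio two in $O(1/\delta)$ passes with $n^{1+\delta}$ bits [2, 4].

For one pass, Dark and Konrad [5] proved that finding an $\alpha$-approximate cover takes $\Omega(n^2/\alpha^2)$ bits. A randomized estimate of its size needs only about $n^2/\alpha^4$ bits [6]. For several passes, the closest result we know is due to Assadi, Behnezhad, Konrad, Naidu and Sundaresan [7]. They showed that finding a constant-factor matching with $n\,\mathrm{polylog}\,n$ bits takes $\Theta(\log\log n)$ randomized passes. Our pass bound is exponentially larger and holds for nearly quadratic memory. However, it applies only to deterministic algorithms, and its final graphs have parallel edges. We do not prove it for simple graphs.

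The bad example in [1] uses a few vertices of high degree to disguise the degrees of the others. Layered examples of this kind defeat local algorithms and iterated degrees [8, 9]. We show that a few randomly chosen vertices can disguise almost all edges from an arbitrary deterministic summary, and we use one such layer for each pass.

## 2 Preliminaries

A *stream* is a sequence of updates, each inserting or deleting one copy of an edge, in which no multiplicity ever becomes negative. The input graph $G$ is the multigraph left at the end. We identify it with its vector of multiplicities.

A deterministic algorithm with $s\ge1$ bits has $2^s$ memory states. Its state changes after each update and at the end of each pass, by rules that may depend on $n$, $m$, $\alpha$ and the number of the pass. Running time is unrestricted, and the output is a function of the final state. The algorithm has *ratio* $\alpha$ if it always outputs a number between $\tau(G)$ and $\alpha\tau(G)$. An algorithm that finds an $\alpha$-approximate cover is a special case.

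We write $\delta(D)$ for the set of edges meeting a vertex set $D$. A *$q$-random* set contains each element independently with probability $q$. Unmarked norms are Euclidean or operator norms, and $\log$ has base two.

A *fractional matching* is a nonnegative weighting $y$ of the edges with total at most one at each vertex. Weak duality gives the following.

**Fact 1.** *Every fractional matching satisfies $\sum_e y_e\le\tau(G)$.*

We use two standard tail bounds, due to Hoeffding [10] and Tropp [11].

**Fact 2.** *(a) If $\xi_1,\dots,\xi_n$ are independent, have mean zero, and lie in intervals of length $b$, then $|\sum a_i\xi_i|>tb\|a\|$ with probability at most $2e^{-2t^2}$.*

*(b) Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\eta$. If $\mathbb EY=qI$, then $Y\succeq(q/2)I$ with probability at least $1-ke^{-q/(8\eta)}$.*

**Lemma 3.** *Let $h$ be a nondecreasing function on the subsets of a finite set, with values in $[0,a]$, and let $0<q\le 1$. For some $x\le q$, an $x$-random set $X$ satisfies*

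$$\mathbb E\sum_u\big(h(X\cup\{u\})-h(X)\big)\le a/q.$$

*Proof.* The derivative of $\mathbb Eh(X)$ with respect to $x$ is $\sum_u\mathbb E[h(X\cup\{u\})-h(X\setminus\{u\})]$, which is at least the left side. Apply the mean value theorem on $[0,q]$. □

The next lemma says that uniform sampling controls a sum of squares once a few directions are discarded. The idea is related to the reweighting method of Cohen et al. [12].

**Lemma 4.** *Let $R\ge200$, $0<q\le1/2$ and $L=168(\ln R)^2/q$. Let $A_1,\dots,A_n$ be linear maps from a Euclidean space of dimension $k\le R$ to Euclidean spaces, with $\sum\|A_i\|^2\le R^2$. There are orthogonal projections $P_i$ on the target spaces, of total rank at most $Lk$, with the following property. For a $q$-random $D\subseteq\{1,\dots,n\}$, with probability at least $1-R^{-2}$, every $\theta$ satisfies*

$$\sum_i\|(I-P_i)A_i\theta\|^2\le\frac2q\sum_{i\in D}\|A_i\theta\|^2+R^{-4}\|\theta\|^2.$$

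*Proof.* Put $\eta=q/(24\ln R)$. Start with all $P_i=0$, and let

$$M=R^{-4}I+\sum_iA_i^T(I-P_i)A_i.$$

Suppose there is a unit vector $w$, orthogonal to the range of some $P_i$, such that $a=A_i^Tw$ has $a^TM^{-1}a>\eta$. Add $w$ to that range. This replaces $M$ by $M-aa^T$, and so multiplies $\det M$ by less than $e^{-\eta}$. The determinant always lies between $R^{-4k}$ and $(R^{-4}+R^2)^k$. Hence the process stops within $7k\ln R/\eta=Lk$ steps.

At the end, each $Y_i=M^{-1/2}A_i^T(I-P_i)A_iM^{-1/2}$ has norm at most $\eta$. The matrix $qR^{-4}M^{-1}+\sum_{i\in D}Y_i$ has mean $qI$, and its constant term can be split into pieces of norm at most $\eta$. By Fact 2(b), it dominates $(q/2)I$ except with probability $kR^{-3}$. Multiplying on both sides by $M^{1/2}$ and rearranging gives the claim. □

## 3 An Upper Bound for Degree Counting

We first record the two algorithms against which the lower bound is measured. Neither is essentially new. The first appears in [5], and the second adapts the distributed algorithms of [13, 14].

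**Theorem 5.** *Fix $\varepsilon>0$, and let $2+\varepsilon\le\alpha\le n\le m$. An $\alpha$-approximate vertex cover can be found deterministically*

*(a) in one pass with $O((n/\alpha)^2\log m)$ bits;*

*(b) in $O(\log m/\log(\alpha\log m))$ passes with $O(n\log m)$ bits.*

*Proof.* For (a), divide the vertices into $O(n/\alpha)$ groups of size at most $\alpha$. Count the edges inside each group and between each pair of groups. The contracted graph has a cover of at most $\tau(G)$ groups, and we output the union of the groups in a minimum one.

For (b), fix an integer $K\ge2$ and a number $0<\eta\le1$. Each copy of an edge has a *bid*, initially $K\eta/m$. The cover $C$ starts empty and all vertex loads start at zero. A pass does the following.

1. For each vertex $v$, compute the total bid $d_v$ of its uncovered edges.
2. Add $d_v$ to the load of $v$, and put $v$ in $C$ if its load is at least one.
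3. Call $v$ *light* if $d_v\le\eta$, and multiply by $K$ the bid of each uncovered edge with two light ends.

Bids rise only at light vertices, so $d_v\le K\eta$ always holds and no load exceeds $1+K\eta$. The accumulated bids, divided by $1+K\eta$, therefore form a fractional matching. The loads sum to twice the accumulated bids, so Fact 1 gives $|C|\le2(1+K\eta)\tau(G)$.

An uncovered edge of $G$ has two light ends in at most $\log_Km$ passes. A vertex that fails to be light $\lceil1/\eta\rceil$ times enters $C$. Thus $\lfloor\log_Km\rfloor+2\lceil1/\eta\rceil$ passes cover every edge.

A bid can be computed from the records of which vertices were light in each pass. We cap its number of increases at $\log_K m$, which affects no edge of $G$. Each $d_v$ then needs $O(\log m)$ bits. If $\alpha\ge\max\{6,\log m\}$, take $\eta=1$ and $K=\lfloor\alpha/2\rfloor-1$. Otherwise take $K=\lceil\sqrt{\log m}\,\rceil$ and $\eta=\min\{1,\varepsilon/(2K)\}$. □

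## 4 A Lattice for Each Pass

The degree sequence does not change when we add to $G$ a vector whose entries sum to zero at every vertex. In this section we show that every deterministic algorithm overlooks a large lattice of changes in the same way.

For very long streams, reductions of this kind are due to Ganguly [15], Li, Nguyen and Woodruff [16], and Ai et al. [17]. Versions for shorter streams appear in [18, 19]. We need an exact version for several passes, and derive it by the Fourier method of Bogolyubov and Chang [20].

Let $R\ge\max\{200,N\}$ be an integer. Let $\mu$ be the distribution on $\mathbb Z^N$ with independent $\mathrm{Binomial}(R^4,1/2)$ coordinates.

**Lemma 6.** *Let $S\le R-3$ be a positive integer and let $T=R^4$. Let $X_1,\dots,X_T$ be subsets of $\{0,\dots,R^4\}^N$ with $\mu(X_i)\ge2^{-S}$. There is a subgroup $\Lambda\subseteq\mathbb Z^N$ of index at most $R^{3(S+2)}$ such that every $z\in\Lambda$ with $\|z\|\le R$ equals $\sum_i(x_i-x_i')$ for some $x_i,x_i'\in X_i$.*

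*Proof.* Draw all $x_i,x_i'$ independently from $\mu$ conditioned on $X_i$, and put $Z=\sum(x_i-x_i')$. Write $\mathrm e(t)=e^{2\pi\sqrt{-1}\,t}$. For $\theta\in(\mathbb R/\mathbb Z)^N$, let $f_i(\theta)=\mathbb E\,\mathrm e(\langle\theta,x_i\rangle)$ and $F=\prod|f_i|^2$. Then

$$\Pr(Z=z)=\int F(\theta)\cos(2\pi\langle\theta,z\rangle)\,d\theta.$$

Zero is therefore the most likely value of $Z$, and so $\int F\ge\gamma$, where $\gamma=(2R^8+1)^{-N}$. Let $\Theta=\{\theta:F(\theta)\ge\gamma/4\}$. If $\langle\theta,z\rangle$ is within $1/6$ of an integer for all $\theta\in\Theta$, then

$$\Pr(Z=z)\ge\frac12\cdot\frac{3\gamma}4-\frac\gamma4>0.\tag{1}$$

We next show that a few elements approximately generate $\Theta$. Define

$$\rho(\theta)^2=\frac1T\sum_i\mathbb E\,|1-\mathrm e(\langle\theta,x_i-x_i'\rangle)|^2=\frac2T\sum_i(1-|f_i(\theta)|^2).$$

The first expression shows that $\rho$ is subadditive. The second shows that $\rho^2\le2\ln(4/\gamma)/T\le R^{-2}$ on $\Theta$. Hence every sum $\theta$ of at most $R$ elements of $\Theta$ has $\rho(\theta)\le 1$, that is,

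$$\frac1T\sum_i|f_i(\theta)|^2\ge\frac12.\tag{2}$$

Call $\theta_1,\dots,\theta_d\in\Theta$ *separated* if their $2^d$ subset sums are at pairwise distance more than $1/(12R)$ on the torus. Suppose this holds with $d=S+3$. Since $|\cos\pi t|\le e^{-t^2}$ for $|t|\le1/2$, the characters of two different subset sums have inner product at most $e^{-R^2/144}\le2^{-d}$ in absolute value in $L^2(\mu)$. Their Gram matrix thus has norm at most two. Testing them against $\mathbf 1_{X_i}/\mu(X_i)$ gives

$$\sum_\theta|f_i(\theta)|^2\le2/\mu(X_i)\le2^{S+1},$$

where $\theta$ runs over the subset sums. By (2), the average of the left side over $i$ is at least $2^{S+2}$, a contradiction.

A maximal separated sequence therefore has $d\le S+2$. By maximality, each element of $\Theta$ is within $1/(12R)$ of a combination of the $\theta_j$ with coefficients in $\{0,\pm1\}$. Round each coordinate of $\theta_j$ to the nearest multiple of $R^{-3}$, obtaining $\tilde\theta_j$. The distance to the corresponding combination of the $\tilde\theta_j$ is at most $1/(6R)$. Now let

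$$\Lambda=\{z\in\mathbb Z^N:\langle\tilde\theta_j,z\rangle\in\mathbb Z\text{ for all }j\}.$$

Its index is at most $R^{3d}$, and (1) applies to each of its vectors of norm at most $R$. □

In the next lemma the coordinates are $N$ possible edges. The timing is essential: the lattice $\Lambda_t$ is determined before $z_{t-1}$ is chosen.

**Lemma 7.** *Consider a deterministic algorithm with $p$ passes and $s$ bits, where $2ps+3\le R$. There is a rule that alternately produces lattices and accepts vectors, in the order*

$$\Lambda_1,\ z_0,\ \Lambda_2,\ z_1,\ \dots,\ \Lambda_p,\ z_{p-1},\ z_p,$$

*with the following properties. Each $\Lambda_t$ has index at most $R^{6(ps+1)}$ in $\mathbb Z^N$ and depends only on $z_0,\dots,z_{t-2}$. Any vectors $z_0\in\mathbb Z^N$ and $z_t\in\Lambda_t$ of norm at most $R$ are accepted. If*

$$G=z_0+\dots+z_{p-1}\quad\text{and}\quad G'=G+z_p$$

*are nonnegative, then they have streams of length at most $5R^{10}$ on which the algorithm gives the same output.*

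*Proof.* The stream begins by inserting $pR^8$ copies of every edge. Then come $p$ blocks, numbered in the order $p,p-1,\dots,1$. Each block has $R^4$ *gadgets*. A gadget inserts a vector $x$ and then deletes a vector $x'$, taking the edges in a fixed order. Finally a *tail* adds $z_0-pR^8\mathbf 1$, using only insertions or only deletions on each edge.

Each gadget has a set $X$ from which $x$ and $x'$ will be chosen, initially $\{0,\dots,R^4\}^N$. No multiplicity is negative before the tail, and during the tail each one moves monotonically to its final value. So the stream is valid whenever the final vector is nonnegative. Its length is at most $5NpR^8\le5R^{10}$.

We maintain the invariant that the state at the start of pass $t$ does not depend on any choice still open. Go through the gadgets of blocks $p,\dots,t$ in stream order. At each one the incoming state in pass $t$ is known. Shrink $X$ so that the state after the insertion is the same for all $x\in X$. Shrink it again so that the state after the deletion is the same for all $x'\in X$. We can retain a $2^{-2s}$ fraction of its measure, so $\mu(X)\ge2^{-2ps}$ throughout.

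Apply Lemma 6 to block $t$ to obtain $\Lambda_t$. When $z_{t-1}$ is given, fix the tail if $t=1$. If $t>1$, fix the gadgets of block $t-1$ so that their net effect is $z_{t-1}$. Everything after block $t$ is now fixed, so the final state of pass $t$ is determined.

After pass $p$, only block $p$ remains open. We can give it net effect zero or $z_p$ without changing the output. □

## 5 Hiding Edges behind a Few Vertices

Let $U$ and $W$ be disjoint sets of $n\ge3$ vertices each, and put $E=U\times W$ and $N=n^2$. In this section $0<q\le1/2$, $R\ge\max\{200,N^2\}$, and $L$ is as in Lemma 4. We fix a subgroup $\Lambda\subseteq\mathbb Z^E$ of index at most $2^\sigma$.

Our aim is to extend a given vector $H$ to a lattice vector, changing only edges that meet a small random set $D$. The first lemma does this, but with changes that are much too large to repeat many times.

**Lemma 8.** *Let $E_0\subseteq E$ and let $D$ be a $q$-random vertex set. There are sets $E'\subseteq E_0$ and $F\subseteq E_0\cap\delta(D)$, and an integer $F\times E'$ matrix $B$, all depending on $D$, such that*

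*(a) $\mathbb E|E_0\setminus E'|\le\sigma/q^2$ and $|F|\le\sigma$;*

*(b) the entries of $B$ have absolute value at most $N$;*

*(c) $x-Bx\in\Lambda$ for every integer vector $x$ supported on $E'$.*

*Proof.* Let $\varphi$ be the quotient map onto $\mathbb Z^E/\Lambda$. For an edge set $J$, let $\Sigma(J)$ be the set of subset sums of the elements $\varphi(e)$ with $e\in J\cap E_0$. Let $E'$ consist of the $e\in E_0$ with $\varphi(e)\in\Sigma(\delta(D))-\Sigma(\delta(D))$.

For $X\subseteq U$, put $h(X)=\log|\Sigma(\delta(X))|$, which lies in $[0,\sigma]$. By Lemma 3, there is a sampling rate at most $q$ for which

$$\mathbb E_X\sum_{u\notin X}\big(h(X\cup\{u\})-h(X)\big)\le\sigma/q.$$

Sample $X$ at this rate. For $Y\subseteq W$, put $\Sigma_u=\Sigma(\delta(X)\cup(\{u\}\times Y))$ and

$$h'(Y)=\mathbb E_X\sum_{u\notin X}\big(\log|\Sigma_u|-h(X)\big).$$

This function is nondecreasing with values in $[0,\sigma/q]$. If an edge $uv\in E_0$ with $u\notin X$ has $\varphi(uv)\notin\Sigma_u-\Sigma_u$, then adding $v$ to $Y$ doubles $|\Sigma_u|$. By Lemma 3 applied to $h'$, the expected number of such edges is at most $\sigma/q^2$, for some rate at most $q$ of sampling $Y$. Couple the samples so that $X\cup Y\subseteq D$. Every other edge of $E_0$ then lies in $E'$.

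Choose a maximal $F\subseteq E_0\cap\delta(D)$ whose subset sums under $\varphi$ are distinct. Then $|F|\le\sigma$. By maximality, each edge of $E_0\cap\delta(D)$ is congruent modulo $\Lambda$ to a $\{0,\pm1\}$-combination of $F$. So each edge of $E'$ is congruent to an integer combination of $F$ with coefficients at most $N$ in absolute value. These combinations are the columns of $B$. □

To keep the changes small, we will adjust $H$ until it is almost in the real kernel of $B$. For an edge set $J$, let $B_J$ consist of the columns of $B$ indexed by $J\cap E'$.

**Lemma 9.** *Let $B$ have $k\le N$ rows, columns indexed by $E'\subseteq E$, and entries of absolute value at most $N$. There is $E_1\subseteq E'$ with $|E'\setminus E_1|\le L^2k$ such that, for a $q$-random vertex set $D$, with probability at least $1-(n+1)R^{-2}$,*

$$B_{E_1}B_{E_1}^T\preceq\frac{22}{q^2}\Big(R^{-2}I+B_{\delta(D)}B_{\delta(D)}^T\Big).\tag{3}$$

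*Proof.* For $\theta\in\mathbb R^k$, let $g=B^T\theta$, and let $g_u$ be its restriction to the edges at $u\in U$. The squared entries of $B$ sum to at most $N^4\le R^2$. We may therefore apply Lemma 4 to the maps $\theta\mapsto g_u$, obtaining projections $P_u$ of total rank at most $Lk$. Write $g=g'+g''$, where $g'_u=P_ug_u$.

For each $u$, apply Lemma 4 again, this time to the coordinate functionals on the range of $P_u$. The targets are one-dimensional, so the lemma discards at most $L\operatorname{rank}P_u$ edges at $u$. Let $E_1$ be the set of remaining edges.

With the stated probability, all $n+1$ sampling inequalities hold. Since $\|g'\|\le R\|\theta\|$, they give

$$\|g''\|^2\le\frac2q\|g_{\delta(D)}\|^2+R^{-4}\|\theta\|^2,\qquad
\|g'_{E_1}\|^2\le\frac2q\|g'_{\delta(D)}\|^2+R^{-2}\|\theta\|^2.$$

Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ twice, we obtain

$$\begin{aligned}
\|g_{E_1}\|^2&\le\frac8q\|g_{\delta(D)}\|^2+\Big(\frac8q+2\Big)\|g''\|^2+2R^{-2}\|\theta\|^2\\
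&\le\frac{22}{q^2}\Big(\|g_{\delta(D)}\|^2+R^{-2}\|\theta\|^2\Big).
\end{aligned}$$

This is (3). □

We now combine the two lemmas. Put

$$\beta=\lceil25q^{-3}\ln n\rceil.$$

**Lemma 10.** *Let $E_0\subseteq E$, and let $D$ be the union of independent $q$-random vertex sets $D^1,D^2,D^3$. There is a set $E_1\subseteq E_0$, determined by $\Lambda$, $E_0$ and $D^1$, with $\mathbb E|E_0\setminus E_1|\le2L^2\sigma$ and the following property.*

*Let $N^2\le h\le R/(n\beta)$. Let $H$ be a random integer vector supported on $E_1$, with $\|H\|_\infty\le h$, such that $(H,D^1)$ is independent of $(D^2,D^3)$. With probability at least $1-5n^{-5}$, there is $z\in\Lambda$ such that $z-H$ is supported on $E_0\cap\delta(D)$ and $\|z-H\|_\infty\le\beta h$.*

*Proof.* Obtain $E'$ and $B$ from Lemma 8 using $D^1$, and then obtain $E_1$ from Lemma 9. The expected number of lost edges is at most $\sigma/q^2+L^2\sigma\le2L^2\sigma$.

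Suppose (3) holds for $D^2$, and put

$$M=R^{-2}I+B_{\delta(D^2)}B_{\delta(D^2)}^T,\qquad
\Gamma=B_{\delta(D^2)}^TM^{-1}B_{E_1}.$$

Then $\|M^{-1/2}B_{E_1}\|\le5/q$, and hence $\|\Gamma\|\le5/q$.

Let $\xi_v=1-1/q$ for $v\in D^3$, and let $\xi_v=1$ otherwise. These variables are independent with mean zero. Define

$$y_{uv}=\xi_u\xi_vH_{uv}.$$

Thus $y$ agrees with $H$ outside $\delta(D^3)$. The entries of both $y$ and $y-H$ have absolute value at most $h/q^2$.

Each coordinate of $\Gamma y$ has the form $\sum a_{uv}\xi_u\xi_v$, where the coefficients do not depend on $D^3$ and $\sum a_{uv}^2\le(5h/q)^2$. Apply Fact 2(a), with $t^2=4\ln n$, first to each of the $n$ sums over $v$ and then to the sum over $u$. Except with probability $2N(n+1)n^{-8}$, we get

$$\|\Gamma y\|_\infty\le20hq^{-3}\ln n.$$

Since $R\ge n^5$, the total failure probability is at most $5n^{-5}$.

The vector $x=y-\Gamma y$ satisfies $Bx=R^{-2}M^{-1}B_{E_1}y$. As $\|M^{-1/2}\|\le R$,

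$$\|Bx\|\le\frac1R\cdot\frac5q\cdot\frac{nh}{q^2}\le1.$$

Round each entry of $x$ to a nearest integer, obtaining $\tilde x$. This vector is supported on $E'$ and equals $H$ outside $\delta(D^2\cup D^3)$. Moreover $\|B\tilde x\|_\infty\le1+N^2/2$. By Lemma 8, the vector $z=\tilde x-B\tilde x$ lies in $\Lambda$, and $z-H$ has the required support. Finally,

$$\|z-H\|_\infty\le\frac h{q^2}+\frac{20h\ln n}{q^3}+\frac32+\frac{N^2}2\le\beta h.$$

□

## 6 A Lower Bound for Deterministic Algorithms

The hard graph has one layer of edges for each pass, and each layer has a small cover. We create layer $t+1$ at the expense of layer $t$, in a way that the first $t$ passes cannot see. The multiplicities fall by a factor $\beta$ at each step. The last layer can either be left alone or be used to create a dense graph.

**Theorem 11.** *There is an absolute constant $c>0$ such that the following holds. Let $\alpha\ge1$, $m\ge n^{100}$ and*

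$$1\le p\le\frac{\log m}{200\log(\alpha\log m)}.$$

*Suppose a deterministic $p$-pass algorithm has ratio $\alpha$ on all streams of length at most $m$ that define bipartite multigraphs on $n$ vertices. Then it uses at least $cn^2/(\alpha^2\log^9m)$ bits.*

*Proof.* Replacing $n$ by $\lfloor n/2\rfloor$ affects only $c$, so we use the vertex set of Section 5. Suppose that $s<cn^2/(\alpha^2\log^9m)$. For small $c$ this implies $n\ge3$, $s\le n^2$ and $p\le\log m\le n$. Put

$$q=\frac1{96\alpha p},\qquad h_t=N^2\beta^{\,p+1-t}\quad(1\le t\le p+1),\qquad R=2nh_1.$$

Since $\log m\ge100$, we have $\beta\le26(96\alpha p)^3\ln n\le(\alpha\log m)^8$. Hence $\beta^p\le m^{1/25}$ and $R=2n^5\beta^p\le2m^{0.09}$, which gives $5R^{10}\le m$. Also $R\ge\max\{200,N^2,2ps+3\}$. All the preceding lemmas therefore apply, with $\sigma=6(ps+1)\log R$.

Choose independent sets $D_1,\dots,D_p$, each the union of three independent $q$-random sets. Start with $E_0=E$. Lemma 7 supplies $\Lambda_t$, and Lemma 10, applied to $\Lambda_t$, $E_{t-1}$ and $D_t$, supplies $E_t\subseteq E_{t-1}$. The layers are

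$$K_t=h_t\mathbf 1_{E_{t-1}\cap\delta(D_t)}\quad(1\le t\le p),\qquad K_{p+1}=h_{p+1}\mathbf 1_{E_p}.$$

Let $z_0=K_1$. For $t\ge1$, let $z_t\in\Lambda_t$ be the lexicographically first vector satisfying the conclusion of Lemma 10 with $H=K_{t+1}$ and $h=h_{t+1}$. If there is none, we say that step $t$ *fails* and put $z_t=0$. All these vectors have norm at most $R$.

We check the independence required by Lemma 10. By induction, $z_t$ is determined by the samples forming $D_1,\dots,D_{t+1}$ for $t<p$. Since $\Lambda_t$ depends only on $z_0,\dots,z_{t-2}$, both $\Lambda_t$ and $E_{t-1}$ are determined by the samples forming $D_1,\dots,D_{t-1}$. Given these, $K_{t+1}$ depends only on $D_t^1$ and, if $t<p$, on $D_{t+1}$. So the lemma applies at every step.

Three events now have probability at most $1/4$ each.

1. Some step fails. This has probability at most $5pn^{-5}$.
2. The set $D_1\cup\dots\cup D_p$ has more than $n/(4\alpha)$ vertices. Its expected size is at most $6pqn=n/(16\alpha)$, so Markov's inequality applies.
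3. The set $E_p$ has fewer than $N/2$ edges. Markov's inequality applies again, because for small $c$,
$$\mathbb E|E\setminus E_p|\le2pL^2\sigma=O(\alpha^2p^4s\log^5R)=O(\alpha^2s\log^9m)\le N/8.$$

Fix an outcome that avoids all three. For $1\le t\le p$, put

$$Q_t=K_t+(z_t-K_{t+1}).$$

The term in parentheses is supported on $E_{t-1}\cap\delta(D_t)$, and its entries have absolute value at most $\beta h_{t+1}=h_t$. Thus $Q_t$ is nonnegative and is covered by $D_t$. The two vectors of Lemma 7 are

$$G=Q_1+\dots+Q_{p-1}+K_p,\qquad G'=Q_1+\dots+Q_p+K_{p+1}.$$

Both are nonnegative, so they have streams of length at most $m$ that produce the same output.

The set $D_1\cup\dots\cup D_p$ covers $G$, so this output is at most $\alpha\tau(G)\le n/4$. But $G'$ contains at least $n^2/2$ distinct edges, and a vertex covers at most $n$ of them. The output is therefore at least $\tau(G')\ge n/2$, a contradiction. □

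We end by returning to list heuristics, now with an arbitrary summary in place of the degree sequence.

**Corollary 12.** *Fix $p\ge1$ and let $n$ be sufficiently large. Suppose a vertex ordering is computed deterministically, with $p$ passes and $n^{1.4}$ bits, from any multigraph stream of length at most $n^{100}$. The resulting list heuristic has worst-case ratio greater than $n^{1/(2p+2)}/(100\log n)$.*

*Proof.* The heuristic selects a vertex exactly when that vertex has a neighbor later in the list. One more pass, with one counter per vertex, therefore finds the cover. Apply Theorem 11 with $p+1$ passes, $m=n^{100}$, and $\alpha$ equal to the stated ratio. Since $\alpha\le n^{1/4}$, it demands $\Omega(n^{3/2}/\log^9n)$ bits, which is more than we have used. □

## References

[1] D. Avis and T. Imamura. A list heuristic for vertex cover. *Operations Research Letters*, 35:201–204, 2007.

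[2] K.J. Ahn, S. Guha and A. McGregor. Analyzing graph structure via linear measurements. *SODA*, 2012.

[3] S. Assadi, S. Khanna, Y. Li and G. Yaroslavtsev. Maximum matchings in dynamic graph streams and the simultaneous communication model. *SODA*, 2016.

[4] S. Lattanzi, B. Moseley, S. Suri and S. Vassilvitskii. Filtering: a method for solving graph problems in MapReduce. *SPAA*, 2011.

[5] J. Dark and C. Konrad. Optimal lower bounds for matching and vertex cover in dynamic graph streams. *CCC*, 2020.

[6] S. Assadi, S. Khanna and Y. Li. On estimating maximum matching size in graph streams. *SODA*, 2017.

[7] S. Assadi, S. Behnezhad, C. Konrad, K.K. Naidu and J. Sundaresan. Settling the pass complexity of approximate matchings in dynamic graph streams. *SODA*, 2025.

[8] F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. *Journal of the ACM*, 63(2), 2016.

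[9] M. Kapralov, S. Mitrović, A. Norouzi-Fard and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. *SODA*, 2020.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[11] J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[12] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[13] R. Bar-Yehuda, K. Censor-Hillel and G. Schwartzman. A distributed $(2+\varepsilon)$-approximation for vertex cover in $O(\log\Delta/\varepsilon\log\log\Delta)$ rounds. *Journal of the ACM*, 64(3), 2017.

[14] R. Ben-Basat, G. Even, K. Kawarabayashi and G. Schwartzman. Optimal distributed covering algorithms. *DISC*, 2019.

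[15] S. Ganguly. Lower bounds on frequency estimation of data streams. *CSR*, 2008.

[16] Y. Li, H.L. Nguyen and D.P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

[17] Y. Ai, W. Hu, Y. Li and D.P. Woodruff. New characterizations in turnstile streams with applications. *CCC*, 2016.

[18] K. Hosseini, S. Lovett and G. Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.

[19] C. Jiang, Y. Liu and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

[20] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113:399–419, 2002.
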